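# The Price of Superlinearity in Maximum Marginal Likelihood Estimation: The Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sequential rounds of function and gradient evaluations are needed to maximise a marginal likelihood. The joint potential is strongly convex, and the local Lipschitz constant of its gradient grows polynomially with order $\ell>0$. For latent dimension $d^x$ and root mean square error $\epsilon$, put

$$n_*=\min\Big\{(d^x)^{\ell/4},\ (d^x)^{\frac{2(\ell+1)}{\ell+2}}\,\epsilon^{-2}\Big\}.$$

For $\epsilon\le\sqrt{d^x}$ we give a tamed interacting particle Langevin algorithm that uses $n_*$ rounds, up to logarithmic factors, with polynomially many evaluations per round. We prove that every randomised algorithm with polynomially many queries per round needs order $n_*$ rounds, even if it integrates out the latent variable exactly. The lower bound requires $d^x\ge100$, $\epsilon\le\sqrt{d^x}/250$, and a parameter dimension exceeding $n_*^3$ by a logarithmic factor. In this range the optimal dimension exponent at fixed accuracy is $\min\{\ell/4,\,2(\ell+1)/(\ell+2)\}<2$. The earlier particle bounds have exponent at least $2\ell+2$.

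## 1. Introduction

Maximum marginal likelihood estimation seeks the maximiser $\theta^*$ of

$$k(\theta)=\int_{\mathbb R^{d^x}}e^{-U(\theta,x)}\,dx,\qquad \theta\in\mathbb R^{d^\theta},$$

where $U$ is the negative joint log-density of a latent variable model. Particle gradient descent [3] and the interacting particle Langevin algorithm (IPLA) [2] replace the integral by $N$ particles that move together with $\theta$. The gradients at the particles can be evaluated simultaneously, so the sequential cost of these methods is their number of iterations.

Johnston, Makras and Sabanis [1] extended IPLA to strongly convex potentials with superlinear gradients, using the taming technique (see [4]). Their coordinate-wise scheme needs about $(d^\theta+d^x)^{2\ell+2}\epsilon^{-2}$ iterations under an additional dissipativity condition. Without that condition, their uniform scheme has a bound of order $\epsilon^{-4\ell-4}$. They view this deterioration as a natural consequence of leaving the Lipschitz setting. This raises the question of what superlinear growth really costs.

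The sampling literature does not settle it. The tamed subgradient scheme of [5] and the proximal scheme of [6] also have dimension exponents that grow linearly with $\ell$. General log-concave samplers have polynomial cost under arbitrary growth [7], and much sharper bounds are now known for globally Lipschitz gradients [8, 9]. These results count the evaluations needed for one sample. They do not determine the number of rounds needed to maximise $k$.

In this paper we show that this number is $n_*$, up to logarithms, under the two assumptions on the potential used for the uniform scheme of [1]. Theorem 1 gives an algorithm for every parameter dimension. Theorem 2 gives the matching lower bound when the parameter dimension is large and $\epsilon$ is below a small multiple of $\sqrt{d^x}$.

The algorithm draws the noise once and treats the entire particle trajectory as the solution of one monotone inclusion. It solves this inclusion by an accelerated method. When the growth is fast, it also tames the potential twice, first for each particle and then for the whole system.

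Several ingredients are known.

- Solving for a Langevin trajectory in parallel, by Picard iteration, is the approach of [10, 11].
- Our accelerated recursion is that of [12]. The combination of acceleration with a monotone operator appears in [13], and the inexact models are those of [14].
- Randomised smoothing is taken from [15]. Radial modifications of convex functions and monotone drifts appear in [16, 17].
- The analysis of the time step follows [18].
- The hidden maximum in the lower bound goes back to Nemirovski [19]; see [20] for smooth versions.

The new parts are the use of acceleration on the particle trajectory, the two-level taming, and a way to embed a stiff problem in a convex potential that is mild near its minimiser.

### 1.1. Notation

We write $v=(\theta,x)$, $h=\nabla U$ and $h_0=h(0)$. The closed Euclidean ball of radius $r$ about the origin is $B_r$. The Wasserstein-2 distance is $W_2$. For a density $\nu$, we write $\mathrm{Ent}(\nu)=\int\nu\log\nu$. Finally,

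$$\bar\epsilon=\min\{\epsilon,1\},\qquad \Lambda=\log(3d^\theta d^x/\bar\epsilon).$$

A quantity is *polynomial* if it is at most $e^{C\Lambda}$, where $C$ depends only on $|h_0|$ and the constants $\ell,L,\mu$ of Assumptions A1 and A2 in Section 3.

## 2. Setting and Definitions

### 2.1. Initial setup

An algorithm with $T$ *rounds* and *width* $K$ submits $T$ successive lists of at most $K$ points. It receives $U$ and $h$ at these points and finally outputs $\hat\theta$. Each list may depend on the earlier answers and on a random seed. Computation between rounds is not counted. One iteration of either scheme in [1] is one round of width $N$.

For the lower bound we allow stronger queries. A *slice query* at $\theta$ returns the whole map $x\mapsto(U(\theta,x),h(\theta,x))$. In particular, it gives $k(\theta)$, $\nabla k(\theta)$ and the exact posterior.

Rescaling $v$ by $\sqrt\mu$ changes only constants. We therefore construct the algorithm for $\mu=1$, in which case $L\ge1$. Up to an additive constant, $U=Q+V$, where

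$$Q(v)=\tfrac12|v+h_0|^2,\qquad V(v)=U(v)-U(0)-\langle h_0,v\rangle-\tfrac12|v|^2 .$$

By A1 and A2, $V$ is convex and $0\le V(v)\le\frac L2(|v|^2+|v|^{\ell+2})$. For $0<\epsilon\le\sqrt{d^x}$, set

$$b=\tfrac12|h_0|^2,\quad D=d^x+1+b,\quad r=\min\{(D/L)^{1/2},(D/L)^{1/(\ell+2)}\},\quad G=D/r,$$

$$N=\lceil d^\theta/\bar\epsilon^2\rceil,\quad R=\sqrt{2D}+\sqrt{2\log 2N},\quad \kappa=L(1+2R^\ell),\quad \delta=\bar\epsilon^2/D,\quad n=G^2/\epsilon^2 .$$

Then $\delta\le1/2$, $n\ge1$, and

$$V\le D\ \text{ on }B_r,\qquad D\le G^2\le L\,D^{2(\ell+1)/(\ell+2)}.\tag{1}$$

Let $E$ be the space of configurations $z=(\theta,x^1,\dots,x^N)$, and write $v^i=(\theta,x^i)$. As in [1], it carries the Euclidean norm $\|z\|^2=\frac1N\sum_i|v^i|^2$. Gradients and standard Gaussian vectors in $E$ refer to this norm. We also use

$$\|z\|_\infty=\max_i|v^i|,\qquad \mathcal C=\{z:\|z\|_\infty\le R\},\qquad \bar f(z)=\frac1N\sum_if(v^i).$$

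Thus $\bar Q(z)=\frac12\|z+\bar h_0\|^2$, where $\bar h_0\in E$ has every $v^i$ equal to $h_0$. The dimension of $E$ is $ND_0$, where $D_0=d^x+d^\theta/N$, and $D_0+b\le D$. The invariant law of the IPLA diffusion is $\pi\propto e^{-N(\bar Q+\bar V)}$.

### 2.2. Taming approach

For a convex function $f\ge0$ and a level $A>0$, define the *radial envelope*

$$\mathsf T_Af(v)=\inf_{s\ge1}\{sf(v/s)+(s-1)A\}.$$

It is Lipschitz and convex, and its value at $v$ depends only on $f$ along the segment $[0,v]$. We use two tamed potentials on $E$.

**The smooth regime.** Take $A=\max\{2D/\bar\epsilon^2,\kappa R^2\}$ and $V_1=\mathsf T_AV$. Set $\Phi_{\rm s}=\bar V_1$.

**The stiff regime.** Take $A=2D/\bar\epsilon^2$ and $V_1=\mathsf T_AV$. Draw $\zeta_1,\dots,\zeta_I$ independently and uniformly from the ball of radius $\rho=\delta r$ in $\mathbb R^{d^x}$. Set

$$V_2(\theta,x)=\frac1{2I}\sum_{p=1}^I\big[V_1(\theta,x+\zeta_p)+V_1(\theta,x-\zeta_p)\big],\qquad \Phi_{\rm t}=\mathsf T_{2D}\bar V_2 .\tag{2}$$

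The polynomial number $I$ is fixed in Appendix A.3. In both regimes, put $M=(A+D)/r$.

Each operation in (2) has a separate purpose. The inner envelope caps the force on one particle at order $G/\bar\epsilon^2$. Smoothing in $x$ turns this cap into a curvature bound, at a cost independent of $d^\theta$. The parameter feels only the average force, which the outer envelope caps at order $G$.

### 2.3. Essential quantities and proof strategy

Let $\Phi$ be either tamed potential. Put

$$M_1=M+R+|h_0|,\qquad \lambda=\bar\epsilon^2/M_1^2,\qquad J=\lceil R^2/(\lambda\bar\epsilon^2)\rceil.$$

Draw independent standard Gaussians $\xi_1,\dots,\xi_J$ in $E$. The *reference path* is the implicit IPLA scheme on $\mathcal C$, started at $Z_0^\circ=0$:

$$Z_j^\circ=\arg\min_{z\in\mathcal C}\Big\{\bar Q(z)+\Phi(z)+\frac1{2\lambda}\big\|z-Z^\circ_{j-1}-\sqrt{2\lambda/N}\,\xi_j\big\|^2\Big\}.\tag{3}$$

Running (3) step by step would take too many rounds. The following algorithm approximates all $J$ steps together. It uses the constant $B$ and the affine functions $\mathsf a_z$ from Property 3 below.

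**Algorithm 1.** Put $\alpha=1/(2\sqrt B)$ and $\mathbf Y=\mathbf Z=0\in E^J$. Repeat the following $T$ times.

1. Set $\mathbf P=(1-\alpha)\mathbf Y+\alpha\mathbf Z$. In one round, obtain the gradient $g_j$ of $\mathsf a_{P_j}$ for every $j\le J$.
2. With $Z_0^+=0$ and no further evaluations, compute
$$Z_j^+=\mathrm{Proj}_{\mathcal C}\left(\frac{Z_{j-1}^++\sqrt{2\lambda/N}\,\xi_j+\lambda(2B\alpha Z_j-g_j-\bar h_0)}{1+\lambda+2B\alpha\lambda}\right),\qquad j=1,\dots,J.$$
3. Replace $\mathbf Y$ by $(1-\alpha)\mathbf Y+\alpha\mathbf Z^+$, and $\mathbf Z$ by $\mathbf Z^+$.

Return the average $\hat\theta$ of the $\theta$-components of $Z_1,\dots,Z_J$.

The error has three parts: the spread of $\pi$ around $\theta^*$, the error of the reference path, and the distance from $\mathbf Z$ to that path. The first two are made small by increasing the width. The third determines the number of rounds.

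## 3. Main Assumptions and Results

The potential $U$ is continuously differentiable. The following assumptions are those of [1], and their constants are known to the algorithm.

**A1.** For some $L,\ell>0$ and all $v,v'$,

$$|h(v)-h(v')|\le L(1+|v|^\ell+|v'|^\ell)|v-v'|.$$

**A2.** For some $\mu>0$ and all $v,v'$,

$$\langle v-v',h(v)-h(v')\rangle\ge\mu|v-v'|^2.$$

Sections 3.1–3.3 assume A1, A2 and the normalisation $\mu=1$. Their proofs are in Appendix A.

### 3.1. Tamed potentials and inherited properties

Write $\mathcal Z(\Phi)=\frac1N\log\int_Ee^{-N(\bar Q+\Phi)}$. Both $\Phi_{\rm s}$ and $\Phi_{\rm t}$ have the following properties.

**Property 1.** $\Phi$ is convex, nonnegative and $M$-Lipschitz for $\|\cdot\|$.

**Property 2.** We have $\mathcal Z(\Phi)\le\mathcal Z(\bar V)+2\bar\epsilon^2$. Moreover, $\Phi((1-\delta)z)\le\bar V(z)+\bar\epsilon^2$ for all $z\in E$.

**Property 3.** For each $z\in\mathcal C$, one round of polynomial width yields an affine function $\mathsf a_z$ such that

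$$\mathsf a_z(z')\le\Phi(z')\le\mathsf a_z(z')+B\|z'-z\|^2+\eta\qquad\text{for all }z'\in\mathcal C.\tag{4}$$

For $\Phi_{\rm s}$ this holds with $(B,\eta)=(\kappa,0)$. For $\Phi_{\rm t}$ it holds with $(B,\eta)=(4n^2,42\epsilon^2/n)$, simultaneously for all $z$, with probability at least $1-\bar\epsilon^2/R^2$ over the shifts $\zeta_p$.

### 3.2. Preliminary statements

**Proposition 1.** We have $\mathbb E_\pi|\theta-\theta^*|^2\le\bar\epsilon^2$ and $\mathbb E_\pi\|z\|^2\le2D$. Also, $\pi(\mathcal C)\ge1/2$ and $|\theta^*|\le R$.

### 3.3. Discretisation and iteration errors

**Proposition 2.** For every value of the shifts, the $\theta$-components of (3) satisfy

$$\frac1J\sum_{j=1}^J\mathbb E|\theta_j^\circ-\theta^*|^2\le46\,\bar\epsilon^2.$$

**Proposition 3.** If (4) holds, then for every value of the noise, Algorithm 1 ends with

$$\frac1J\sum_{j=1}^J\|Z_j-Z_j^\circ\|^2\le4e^{-\alpha T}(2MR+R^2)+4\eta/\alpha .$$

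The rate $\alpha$ does not depend on $N$, $J$ or $\lambda$.

### 3.4. Main results and global error

**Theorem 1.** Let A1 and A2 hold, let $d^\theta,d^x\ge1$, and let $0<\epsilon\le\sqrt{d^x}$. There is a randomised algorithm of polynomial width with $\mathbb E|\hat\theta-\theta^*|^2\le\epsilon^2$ that uses at most

$$C\Lambda\,\min\Big\{(d^x+\Lambda)^{\ell/4},\ (d^x)^{\frac{2(\ell+1)}{\ell+2}}\epsilon^{-2}\Big\}$$

rounds. The constant $C$ depends only on $\ell,L,\mu$ and $|h_0|$.

*Proof.* Rescale to $\mu=1$ and spend one round at the origin. Run Algorithm 1 with the potential that has the smaller $B$, taking

$$T=\big\lceil\alpha^{-1}\log\big((2MR+R^2)/\bar\epsilon^2\big)\big\rceil.$$

In both regimes $\eta/\alpha\le168\epsilon^2$. Hence the right side in Proposition 3 is at most $676\epsilon^2$. If (4) fails, we still have $|\hat\theta-\theta^*|\le2R$. Jensen's inequality and Proposition 2 give

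$$\mathbb E|\hat\theta-\theta^*|^2\le(2\cdot676+2\cdot46+4)\epsilon^2\le(40\epsilon)^2 .$$

We have $\alpha^{-1}=\min\{2\sqrt\kappa,4n\}$, and the logarithm in $T$ is $O(\Lambda)$. Now use (1) and $R^2\le C(d^x+\Lambda)$, and replace $\epsilon$ by $\epsilon/40$. ∎

Let $\mathcal U_\ell$ be the class of potentials that satisfy A1 with $L=12$, A2 with $\mu=1$, and $h_0=0$.

**Theorem 2.** Let $\ell>0$, $d^x\ge100$ and $0<\epsilon\le\sqrt{d^x}/250$. Suppose a randomised algorithm makes $T$ rounds of at most $K$ slice queries and achieves $\mathbb E|\hat\theta-\theta^*|\le\epsilon$ for every $U\in\mathcal U_\ell$. Then $T\ge c_\ell\,n_*$ in each of the following cases:

1. $d^\theta\ge C_0\,n_*^3\log(2Kn_*)$;
2. $K=1$ and $d^\theta\ge n_*$.

Here $C_0$ is an absolute constant and $c_\ell>0$ depends only on $\ell$.

The proof is given in Section 4.

**Corollary 1.** Let $\ell,d^x,\epsilon$ be as in Theorem 2. Allow width $e^{C_1\Lambda}$, with $C_1$ large enough for Theorem 1. Suppose $d^\theta\ge C_2n_*^3\Lambda$, where $C_2$ is sufficiently large in terms of $\ell$ and $C_1$. Then the least number of rounds that achieves root mean square error $\epsilon$ on $\mathcal U_\ell$ lies between $c_\ell n_*$ and $C\Lambda^{1+\ell/4}n_*$. This holds with point queries and with slice queries.

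### 3.5. Summary of contributions and discussion

| Result | Rounds, without logarithms | Conditions |
|---|---|---|
| Uniform taming [1] | $(d^\theta)^{2\ell+1}(d^x)^{2\ell+2}\epsilon^{-4\ell-4}$ | A1, A2 |
| Coordinate-wise taming [1] | $(d^\theta+d^x)^{2\ell+2}\epsilon^{-2}$ | A1, A2, coordinate-wise dissipativity |
| Theorem 1 | at most $n_*$ | A1, A2; polynomial width |
| Theorem 2 | at least $c_\ell n_*$ | $\mathcal U_\ell$; large $d^\theta$ |

In the range of Corollary 1, three conclusions follow.

- At fixed accuracy, the dimension exponent is $\ell/4$ up to $\ell=3+\sqrt{17}$, and $2(\ell+1)/(\ell+2)$ beyond it. For $\ell=2$ it is $1/2$, against $6$ in [1]. For $\ell=58$, the largest order in the experiments of [1], it is $59/30$, against $118$.
- The price of superlinearity is real. It remains when the joint minimiser is known and the integration is exact.
- Exact integration saves at most logarithmic factors in the number of rounds.

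Our results concern rounds of evaluations. The width in Theorem 1 is a polynomial of large degree, and we claim no improvement in total work. We also do not determine the optimal number of rounds for small $d^\theta$.

## 4. A Family of Hard Examples

Assumption A1 forbids large curvature near the origin, but permits it where $|x|$ is of order $\sqrt{d^x}$. The posterior lives in the latter region. We place a hard function of $\theta$ there, and cover it elsewhere by a known convex function.

Under the hypotheses of Theorem 2, put

$$\sigma=\frac{d^x}{100},\quad \omega=25\epsilon^2,\quad m=\Big\lfloor\min\big\{\sigma^{\ell/4},\ \sigma^{\frac{2(\ell+1)}{\ell+2}}/\omega\big\}\Big\rfloor,\quad \Gamma=\sqrt{m\omega},\quad s=\frac{\omega}{3m}.$$

Then $\sigma\ge1$, $20\omega\le\sigma$ and $1\le m\le n_*$. Also, $m$ is at least an $\ell$-dependent constant times $n_*$.

Split the first $mq$ coordinates of $\theta$ into blocks $\theta_1,\dots,\theta_m\in\mathbb R^q$, with $q$ chosen below. Write $|\theta|_*=\max_i|\theta_i|$. For $c>0$, define

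$$H_c(\theta)=\max\Big\{\sum_{i=1}^m\Big(\Gamma\langle w_i,\theta_i\rangle-c|w_i|-\frac c2|w_i|^2\Big):\ \sum_i|w_i|\le1\Big\}.$$

Given hidden unit vectors $u_i\in\mathbb R^q$ and offsets $\beta_i\in[0,\omega]$, introduce the scores

$$y_0=H_\omega(\theta)-8\omega,\qquad y_i=\Gamma\langle u_i,\theta_i\rangle-\beta_i\quad(1\le i\le m).$$

Their smoothed maximum is

$$f(\theta)=\max\Big\{\sum_{i=0}^m\Big(p_iy_i-\frac s2p_i^2\Big):\ p_i\ge0,\ \sum_ip_i=1\Big\}.$$

Finally, let $\psi(t)=\max_{0\le a\le1}(at-\sigma a^2/2)$ and

$$U(v)=\tfrac12|v|^2+H_\sigma(\theta)+\psi\big(f(\theta)-H_\sigma(\theta)+\sqrt\sigma\,|x|-3\sigma\big).\tag{5}$$

**Proposition 4.** The potential (5) belongs to $\mathcal U_\ell$. Its marginal likelihood maximiser satisfies

$$|\theta_i^*|\le3\Gamma/m\quad(1\le i\le m),\qquad\sum_i\langle u_i,\theta_i^*\rangle\le-\Gamma/2 .$$

A query $\theta$ *exposes* block $i\ge1$ if $y_i>y_j-s$ for all $j\ne i$, including $j=0$.

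**Proposition 5.** In each case of Theorem 2, one can choose $q$ and independent random pairs $(u_i,\beta_i)$ with $\mathbb E u_i=0$ such that an algorithm with $T$ rounds exposes at most $2T$ blocks in expectation.

Both propositions are proved in Appendix B.

*Proof of Theorem 2.* The answer to a slice query depends on the hidden variables only through $f(\theta)$ and $\nabla f(\theta)$. If the query does not expose block $i$, deleting the score $y_i$ changes neither quantity (Appendix B.1).

Define the *$i$-deleted run* by running the algorithm with the same seed and with $y_i$ deleted. This run is independent of $(u_i,\beta_i)$. Its queries agree with those of the true run up to and including the first round that exposes $i$. If $i$ is never exposed, the outputs agree as well.

Let $\Pi$ be the projection onto the ball of radius $3\Gamma/m$ in $\mathbb R^q$. For the output of the $i$-deleted run, $\langle u_i,\Pi\hat\theta_i\rangle$ has mean zero. For the true output, Proposition 5 therefore gives

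$$\mathbb E\sum_i\langle u_i,\Pi\hat\theta_i\rangle\ge-\frac{6\Gamma}m\cdot2T\ge-\frac\Gamma4\qquad\text{if }T\le m/48 .$$

By Proposition 4, $\Pi\theta_i^*=\theta_i^*$, and hence

$$\frac\Gamma4\le\mathbb E\sum_i\langle u_i,\Pi\hat\theta_i-\theta_i^*\rangle\le\sqrt m\,\mathbb E|\hat\theta-\theta^*| .$$

The average error is thus at least $\sqrt\omega/4>\epsilon$, so some member of the family has error above $\epsilon$. A successful algorithm must have $T>m/48$. ∎

## References

1. T. Johnston, N. Makras, S. Sabanis. Taming the interacting particle Langevin algorithm: the superlinear case. arXiv:2403.19587.
2. Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston, S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.
3. J. Kuntz, J. N. Lim, A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. AISTATS, 2023.
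4. N. Brosse, A. Durmus, É. Moulines, S. Sabanis. The tamed unadjusted Langevin algorithm. Stochastic Process. Appl., 2019.
5. I. Lytras, N. Makras, S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
6. M. Benko, I. Chlebicka, J. Endal, B. Miasojedow. Langevin Monte Carlo beyond Lipschitz gradient continuity. arXiv:2412.09698.
7. Y. Kook, S. S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694.
8. F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
9. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
10. R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
11. N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.
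12. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.
13. Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. Math. Program., 2017.
14. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
15. J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
16. J. Renegar. "Efficient" subgradient methods for general convex optimization. SIAM J. Optim., 2016.
17. T. Johnston, S. Sabanis. A strongly monotonic polygonal Euler scheme. J. Complexity, 2024.
18. A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. arXiv:1802.09188.
19. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
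20. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res., 2020.
21. M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

## Appendix A. Proofs of Section 3

### A.1. The radial envelope

**Lemma 1.** Let $f\ge0$ be convex on a finite-dimensional normed space. Suppose $f\le D'$ on the ball of radius $r'$ about $0$, and let $A\ge D'>0$.

(i) $\mathsf T_Af$ is convex, lies between $0$ and $f$, and is monotone in $f$. It inherits any Lipschitz bound of $f$, in any norm.

(ii) $\mathsf T_Af$ is $(A+D')/r'$-Lipschitz. The infimum defining $\mathsf T_Af(v)$ is attained at some $s\le2+2|v|/r'$.

(iii) If $f(0)=0$ and $\tau$ is exponential with rate $A$, then $e^{-\mathsf T_Af(v)}\le\mathbb E\,e^{-f(e^{-\tau}v)}$.

*Proof.* (i) The function $sf(v/s)+(s-1)A$ is jointly convex and nonnegative, and equals $f(v)$ at $s=1$. For fixed $s$ it has the Lipschitz constants of $f$.

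(ii) Let $w\ne0$ and $t=|w|/r'$. Convexity gives

$$(s+t)f\Big(\frac{v+w}{s+t}\Big)\le sf(v/s)+tf(w/t)\le sf(v/s)+tD'.$$

Thus $\mathsf T_Af(v+w)\le\mathsf T_Af(v)+t(A+D')$. A minimiser $s$ exists because $(s-1)A\to\infty$. It satisfies

$$(s-1)A\le\mathsf T_Af(v)\le D'+(A+D')|v|/r'.$$

(iii) At a minimiser, $\mathsf T_Af(v)\ge f(v/s)+A\log s$. Since $f$ is nondecreasing along rays,

$$e^{-\mathsf T_Af(v)}\le e^{-f(v/s)}\,\mathbb P(\tau\ge\log s)\le\mathbb E\,e^{-f(e^{-\tau}v)}.\qquad∎$$

### A.2. Proof of Properties 1 and 2

By (1) and Lemma 1, $V_1$ is convex, nonnegative and $M$-Lipschitz. Averaging and taking envelopes preserve these properties. This proves Property 1.

Convexity and $Q\ge0$ give

$$Q(e^{-\tau}v)\le Q(v)+b\tau.\tag{6}$$

Let $k_0=\int e^{-Q-V}dx$ and $k_1=\int e^{-Q-V_1}dx$. Lemma 1(iii), inequality (6) and a change of variables show that

$$k_1(\theta)\le\mathbb E\big[e^{(b+d^x)\tau}k_0(e^{-\tau}\theta)\big].$$

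Minkowski's inequality in $L^N(d\theta)$ then gives

$$\|k_1\|_{L^N}\le\mathbb E\big[e^{(b+D_0)\tau}\big]\|k_0\|_{L^N}\le\frac A{A-D}\|k_0\|_{L^N}.$$

Taking logarithms and using $A\ge2D$, we obtain

$$\mathcal Z(\bar V_1)\le\mathcal Z(\bar V)+2D/A\le\mathcal Z(\bar V)+\bar\epsilon^2.$$

This is the first claim of Property 2 for $\Phi_{\rm s}$.

Since the shifts occur in opposite pairs, $V_2\ge V_1$. Hence

$$N\Phi_{\rm t}\ge N\mathsf T_{2D}\bar V_1=\mathsf T_{2ND}(N\bar V_1).$$

Apply Lemma 1(iii) on $E$, now with $\tau$ of rate $2ND$. By (6),

$$e^{N\mathcal Z(\Phi_{\rm t})}\le\mathbb E\big[e^{N(b+D_0)\tau}\big]e^{N\mathcal Z(\bar V_1)}\le2e^{N\mathcal Z(\bar V_1)}.$$

As $1/N\le\bar\epsilon^2$, the first claim follows for $\Phi_{\rm t}$.

Finally, for $|\zeta|\le\delta r$, convexity and (1) give

$$V\big((1-\delta)v+(0,\zeta)\big)\le(1-\delta)V(v)+\delta D\le V(v)+\bar\epsilon^2.$$

Envelopes only decrease a function, so the second claim holds for both potentials. ∎

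### A.3. Proof of Property 3

**The smooth regime.** For $|v|\le R$, A1 gives $\langle\nabla V(v),v\rangle\le\kappa R^2\le A$. By convexity,

$$sV(v/s)\ge V(v)-(s-1)\langle\nabla V(v),v\rangle.$$

Hence $V_1=V$ on $B_R$, and $\Phi_{\rm s}=\bar V$ on $\mathcal C$. By A1, the tangent plane of $\bar V$ at $z$ satisfies (4) with $(B,\eta)=(\kappa,0)$. It costs $N$ evaluations.

**The stiff regime.** Write $\Phi=\Phi_{\rm t}$ and set

$$S=2+4R/r,\qquad\eta_0=\bar\epsilon^2/(S^2n).$$

We have $M\le3G/\bar\epsilon^2$ and $\rho=\bar\epsilon^2/G\le r/2$. In particular, $\bar V_2\le D$ on $\{\|z\|_\infty\le r/2\}$. Lemma 1(ii) shows that $\Phi$ is $6G$-Lipschitz for $\|\cdot\|_\infty$. It also shows that both envelopes in $\Phi(z)$, for $z\in\mathcal C$, have minimising scales at most $S$.

*Step 1: the shifts.* Let $V^\rho=\mathbb E V_2$, which is the average of $V_1$ over a ball in $x$. The divergence theorem gives

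$$\nabla_xV^\rho(\theta,x)=\frac{d^x}\rho\,\mathbb E\big[V_1(\theta,x+\rho e)\,e\big],$$

with $e$ uniform on the unit sphere. This gradient is $\kappa'$-Lipschitz in $x$, where $\kappa'=d^xM/\rho$.

At a fixed point, $V_2$ is an average of $I$ independent variables lying in an interval of length $M\rho\le3$. Hoeffding's inequality gives

$$\mathbb P\big(|V_2(v)-V^\rho(v)|>\eta_0/2\big)\le2e^{-I\eta_0^2/18}.$$

The difference $V_2-V^\rho$ is $2M$-Lipschitz. The ball $B_{3R}$ has a net of mesh $\eta_0/(4M)$ with at most $(1+24MR/\eta_0)^{d^\theta+d^x}$ points. By a union bound, a polynomial $I$ ensures that

$$\sup_{B_{3R}}|V_2-V^\rho|\le\eta_0\tag{7}$$

with probability at least $1-\bar\epsilon^2/R^2$. We work on this event.

*Step 2: second differences.* For $z,z+w\in\mathcal C$, we claim that

$$\Delta(w):=\Phi(z+w)+\Phi(z-w)-2\Phi(z)\le4n^2\|w\|^2+40\epsilon^2/n.\tag{8}$$

We use the elementary bound

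$$12G\|w\|\le n^2\|w\|^2+36G^2/n^2=n^2\|w\|^2+36\epsilon^2/n.\tag{9}$$

If $\epsilon\ge1$, then $M=3G$. Property 1 gives $\Delta(w)\le6G\|w\|$, and (8) follows from (9).

Suppose $\epsilon<1$. Let $w'$ be $w$ with its $\theta$-component set to zero. Since $\|w-w'\|_\infty\le\|w\|$, we have

$$\Delta(w)\le\Delta(w')+12G\|w\|.$$

Let $s\le S$ be a minimising scale for $\Phi(z)$, and use the same scale at $z\pm w'$. All the particle positions involved lie in $B_{3R}$, so (7) gives

$$\Delta(w')\le s\Big[\bar V_2\Big(\frac{z+w'}s\Big)+\bar V_2\Big(\frac{z-w'}s\Big)-2\bar V_2\Big(\frac zs\Big)\Big]\le\kappa'\|w\|^2+4S\eta_0 .$$

By (1), $\kappa'\le3DG^2/\epsilon^4\le3n^2$. Together with (9), this proves (8).

*Step 3: one round suffices.* The value $\Phi(z)$ depends only on $V$ on the $2NI$ triangles

$$\big\{t'\big(tv^i\pm(0,\zeta_p)\big):t,t'\in[0,1]\big\}\subset B_{2R}.$$

Query a grid in $(t,t')$ on each triangle. Let $\underline V$ be the maximum of $0$ and the tangent planes of $V$ at the grid points. Then $\underline V$ is convex and $0\le\underline V\le V$ everywhere. By A1, a grid of polynomial size gives $V-\underline V\le\eta_0$ on the triangles.

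Define $\underline\Phi$ by (2) with $\underline V$ in place of $V$. This function is known to the algorithm, is convex, and satisfies $\underline\Phi\le\Phi$. The bound $S$ on minimising scales applies to it too. Using its minimising scales in both envelopes for $\Phi(z)$ gives

$$\Phi(z)\le\underline\Phi(z)+S^2\eta_0\le\underline\Phi(z)+\epsilon^2/n.$$

Let $\mathsf a_z$ be a supporting affine function of $\underline\Phi$ at $z$. Then $\mathsf a_z\le\Phi$ on all of $E$, and

$$\Phi(z+w)-\mathsf a_z(z+w)=\Phi(z+w)+\mathsf a_z(z-w)-2\mathsf a_z(z)\le\Delta(w)+2\epsilon^2/n .$$

Now (8) gives (4). ∎

### A.4. Proof of Proposition 1

Proposition 2 of [1] states that, under A2, $\mathbb E_\pi|\theta-\theta^*|^2\le d^\theta/(\mu N)$. This gives the first claim.

Integration by parts gives $\mathbb E_\pi\frac1N\sum_i\langle h(v^i),v^i\rangle=D_0$. By A2, $\langle h(v),v\rangle\ge\frac12|v|^2-b$. Exchangeability therefore yields

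$$\mathbb E_\pi|v^i|^2=\mathbb E_\pi\|z\|^2\le2D.$$

It follows that $|\theta^*|\le\sqrt{2D}+1\le R$.

In the ordinary Euclidean coordinates $(\theta,x^1,\dots,x^N)$, the potential $\sum_iU(v^i)$ is 1-strongly convex. Under such a law, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [21]. Thus $\pi(|v^i|>R)\le1/(2N)$, and a union bound gives $\pi(\mathcal C)\ge1/2$. ∎

### A.5. Proof of Proposition 2

We use [18, Lemma 5]. It states that if $X$ and $\nu$ have finite second moments, $\mathrm{Ent}(\nu)<\infty$, and $X'=X+\sqrt{2t}\,\xi$ with $\xi$ an independent standard Gaussian, then

$$W_2^2(\mathcal L(X'),\nu)\le W_2^2(\mathcal L(X),\nu)+2t\big[\mathrm{Ent}(\nu)-\mathrm{Ent}(\mathcal L(X'))\big].\tag{10}$$

Put $\Psi=\bar Q+\Phi$ and $X_j'=Z_{j-1}^\circ+\sqrt{2\lambda/N}\,\xi_j$. For $z\in\mathcal C$ and $w=X_j'-z$, Property 1 gives

$$\Psi(X_j')\le\Psi(z)+M_1\|w\|+\tfrac12\|w\|^2.$$

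Since $\lambda\le1/2$, the minimum value in (3) is at least $\Psi(X_j')-\lambda M_1^2=\Psi(X_j')-\bar\epsilon^2$. The objective in (3) is $(1+1/\lambda)$-strongly convex. Hence, for every $u\in\mathcal C$,

$$(1+\lambda)\|Z_j^\circ-u\|^2\le\|X_j'-u\|^2+2\lambda\big[\Psi(u)-\Psi(X_j')+\bar\epsilon^2\big].\tag{11}$$

Let $\pi_{\mathcal C}$ be $\pi$ conditioned on $\mathcal C$. Let $\nu$ be its image under $z\mapsto(1-\delta)z$, which is supported in $\mathcal C$. Write $w_j=W_2^2(\mathcal L(Z_j^\circ),\nu)$.

Integrate (11) over an optimal coupling of $\mathcal L(X_j')$ and $\nu$, and apply (10) with $t=\lambda/N$. The Gibbs variational inequality gives

$$\mathbb E\Psi(X_j')+\frac1N\mathrm{Ent}(\mathcal L(X_j'))\ge-\mathcal Z(\Phi).$$

We obtain

$$(1+\lambda)w_j\le w_{j-1}+2\lambda\mathcal E,\qquad \mathcal E=\int\Psi\,d\nu+\frac{\mathrm{Ent}(\nu)}N+\mathcal Z(\Phi)+\bar\epsilon^2.\tag{12}$$

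By Proposition 1,

$$\int(\bar Q+\bar V)\,d\pi_{\mathcal C}+\frac{\mathrm{Ent}(\pi_{\mathcal C})}N=-\mathcal Z(\bar V)-\frac{\log\pi(\mathcal C)}N\le-\mathcal Z(\bar V)+\bar\epsilon^2.$$

The dilation increases $\bar Q$ by at most $\delta b$. It increases $\mathrm{Ent}/N$ by $-D_0\log(1-\delta)\le2\delta D_0$. These two terms total at most $2\bar\epsilon^2$. Both parts of Property 2 now give $\mathcal E\le7\bar\epsilon^2$.

Summing (12) and using $w_0\le R^2$, we find

$$\frac1J\sum_{j=1}^Jw_j\le\frac{R^2}{\lambda J}+2\mathcal E\le15\bar\epsilon^2.$$

Finally, $\pi_{\mathcal C}\le2\pi$, so Proposition 1 gives

$$\mathbb E_\nu|\theta-\theta^*|^2\le4\bar\epsilon^2+8\delta^2D\le8\bar\epsilon^2.$$

The result follows from $\mathbb E|\theta_j^\circ-\theta^*|^2\le2w_j+2\mathbb E_\nu|\theta-\theta^*|^2$. ∎

### A.6. Proof of Proposition 3

Give $E^J$ the norm $|\mathbf Z|^2=\frac1J\sum_j\|Z_j\|^2$, and put $\boldsymbol\Phi(\mathbf Z)=\frac1J\sum_j\Phi(Z_j)$. With $Z_0=0$ and $\mathcal N_{\mathcal C}$ the normal cone of $\mathcal C$, define

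$$\mathcal A(\mathbf Z)_j=\lambda^{-1}\big(Z_j-Z_{j-1}-\sqrt{2\lambda/N}\,\xi_j\big)+Z_j+\bar h_0+\mathcal N_{\mathcal C}(Z_j).$$

Whenever $u_0=0$, we have $\sum_j\langle u_j-u_{j-1},u_j\rangle\ge\frac12\|u_J\|^2\ge0$. Hence $\mathcal A$ is 1-strongly monotone.

The optimality conditions for (3) provide $\mathbf p\in\partial\boldsymbol\Phi(\mathbf Z^\circ)$ with $-\mathbf p\in\mathcal A(\mathbf Z^\circ)$. Step 2 of Algorithm 1 says that

$$-\mathbf g-2B\alpha(\mathbf Z^+-\mathbf Z)\in\mathcal A(\mathbf Z^+).$$

Strong monotonicity and $B\alpha^2=1/4$ give

$$\alpha\langle\mathbf g-\mathbf p,\mathbf Z^+-\mathbf Z^\circ\rangle\le\tfrac14|\mathbf Z-\mathbf Z^\circ|^2-\big(\alpha+\tfrac14\big)|\mathbf Z^+-\mathbf Z^\circ|^2-\tfrac14|\mathbf Z^+-\mathbf Z|^2.\tag{13}$$

All iterates lie in $\mathcal C^J$. The updated average $\mathbf Y^+$ satisfies $\mathbf Y^+-\mathbf P=\alpha(\mathbf Z^+-\mathbf Z)$. Apply the upper bound in (4) at $\mathbf Y^+$, and the lower bound at $\mathbf Y$ and $\mathbf Z^\circ$. This yields

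$$\boldsymbol\Phi(\mathbf Y^+)\le(1-\alpha)\boldsymbol\Phi(\mathbf Y)+\alpha\boldsymbol\Phi(\mathbf Z^\circ)+\alpha\langle\mathbf g,\mathbf Z^+-\mathbf Z^\circ\rangle+\tfrac14|\mathbf Z^+-\mathbf Z|^2+\eta.\tag{14}$$

Set

$$\mathcal D(\mathbf Y)=\boldsymbol\Phi(\mathbf Y)-\boldsymbol\Phi(\mathbf Z^\circ)-\langle\mathbf p,\mathbf Y-\mathbf Z^\circ\rangle\ge0.$$

Combining (13) and (14), we get

$$\mathcal D(\mathbf Y^+)+\big(\alpha+\tfrac14\big)|\mathbf Z^+-\mathbf Z^\circ|^2\le(1-\alpha)\mathcal D(\mathbf Y)+\tfrac14|\mathbf Z-\mathbf Z^\circ|^2+\eta .$$

Since $\alpha\le1/2$, we have $\frac14\le(1-\alpha)(\alpha+\frac14)$. Thus the quantity $\mathcal D(\mathbf Y)+(\alpha+\frac14)|\mathbf Z-\mathbf Z^\circ|^2$ contracts by the factor $1-\alpha$ in each round, up to the additive term $\eta$. By Property 1, its initial value is at most $2MR+R^2$. Iterating proves the claim. ∎

## Appendix B. Verifying the Hard Examples

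### B.1. Elementary properties

The function $H_c$ maximises a $c$-strongly concave objective. It is therefore convex and differentiable, with a $(\Gamma^2/c)$-Lipschitz gradient of norm at most $\Gamma$. Its definition also gives the following facts.

- $\nabla_{\theta_i}H_c$ is a nonnegative multiple of $\theta_i$.
- $H_c$ and $\nabla H_c$ vanish when $\Gamma|\theta|_*\le c$.
- $\Gamma|\theta|_*-\frac32c\le H_c(\theta)\le\Gamma|\theta|_*$.

The maximiser in the definition of $f$ is the projection of $y/s$ onto the simplex. It has the form $p_i=(y_i-\tau)_+/s$, and $p_j\le1$ forces $\tau\ge y_j-s$. Hence

$$p_i>0\quad\Longrightarrow\quad y_i>y_j-s\ \text{ for all }j.\tag{15}$$

The function $f$ is convex, with

$$\nabla f=p_0\nabla H_\omega+\Gamma(p_iu_i)_{i=1}^m,\qquad|\nabla f|\le\Gamma.$$

If $p_i=0$, deleting $y_i$ changes neither $f(\theta)$ nor $\nabla f(\theta)$. By (15), this applies whenever block $i$ is not exposed.

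The map $\theta\mapsto y$ is $\sqrt2\,\Gamma$-Lipschitz. So $\nabla f$ has Lipschitz constant at most

$$2\Gamma^2/s+\Gamma^2/\omega=6m^2+m\le7m^2.$$

Finally, $\Gamma|\theta|_*-10\omega\le y_0-s/2\le f\le\Gamma|\theta|_*$. Since $20\omega\le\sigma$,

$$-\sigma/2\le f-H_\sigma\le3\sigma/2.\tag{16}$$

### B.2. Proof of Proposition 4

Let $V=U-\frac12|v|^2$, and let $t(v)$ be the argument of $\psi$ in (5).

*Convexity.* We have

$$V=\max_{0\le a\le1}\big\{(1-a)H_\sigma+a(f+\sqrt\sigma|x|-3\sigma)-\sigma a^2/2\big\}.$$

Thus $V$ is convex and A2 holds with $\mu=1$.

*Growth.* Note that $\psi'(t)=\min\{t_+/\sigma,1\}$. We bound the almost everywhere defined Hessian of $V$ on two open regions that cover the space.

If $|x|<\frac32\sqrt\sigma$, then (16) gives $t<0$, so $V=H_\sigma$. In particular, $V$ vanishes near the origin and $h_0=0$. The Hessian is zero where $\Gamma|\theta|_*<\sigma$. Elsewhere in this region, $\Gamma^{\ell+2}\le\sigma^{\ell+1}$ shows that its norm is at most

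$$\Gamma^2/\sigma\le(\sigma/\Gamma)^\ell\le|\theta|^\ell.$$

If $|x|>\sqrt\sigma$, then

$$\nabla^2V=(1-\psi')\nabla^2H_\sigma+\psi'\,\nabla^2\big(f+\sqrt\sigma|x|\big)+\psi''\,\nabla t\otimes\nabla t .$$

Here $\Gamma^2/\sigma\le m$ and $|\nabla t|^2\le4\Gamma^2+\sigma$. The norm is therefore at most

$$7m^2+4m+1\le12\sigma^{\ell/2}\le12|x|^\ell.$$

So $\nabla V$ is locally Lipschitz and $\|\nabla^2V(v)\|\le12|v|^\ell$ almost everywhere. This gives A1 with $L=12$. Deleting a score $y_i$ with $i\ge1$ does not affect these arguments, so the deleted runs also use potentials in $\mathcal U_\ell$.

*The posterior.* For fixed $\theta$, the function $V$ is radial in $x$ and $\sqrt\sigma$-Lipschitz. The posterior density of $\varrho=|x|$ has logarithmic derivative at least

$$(d^x-1)/\varrho-\varrho-\sqrt\sigma.$$

This is nonnegative for $\varrho\le9\sqrt\sigma$, because $d^x-1\ge90\sigma$. Hence $|x|\ge\frac92\sqrt\sigma$ with posterior probability at least $1/2$. On that event, (16) gives $\psi'(t)=1$. The posterior mean $\bar a$ of $\psi'(t)$ thus lies in $[1/2,1]$.

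*The maximiser.* The equation $\nabla\log k(\theta^*)=0$ reads

$$\theta^*+(1-\bar a)\nabla H_\sigma(\theta^*)+\bar a\nabla f(\theta^*)=0.\tag{17}$$

By B.1, $\theta_i^*=-t_iu_i$ with $0\le t_i\le\bar a\Gamma p_i$. In particular, some $j\ge1$ has $t_j\le\Gamma/m$. If $t_i>0$, then $p_i>0$, and (15) gives

$$\Gamma t_i\le\Gamma t_j+\omega+s\le3\omega .$$

Thus $t_i\le3\Gamma/m$ for every $i$.

It follows that $\nabla H_\sigma(\theta^*)=0$. Also, $y_0\le-5\omega$ and $y_1\ge-4\omega$, so (15) gives $p_0=0$. Equation (17) now becomes $t_i=\bar a\Gamma p_i$. Summing gives $\sum_it_i=\bar a\Gamma\ge\Gamma/2$. ∎

### B.3. Proof of Proposition 5

We use the deleted runs defined in Section 4.

**Case 1.** Take

$$q=\lceil7200\,m^2\log(2m^2K)\rceil,\qquad\beta_i=3si.$$

Then $mq\le d^\theta$ for a suitable absolute constant $C_0$. Choose the $u_i$ independently and uniformly from $\{\pm q^{-1/2}\}^q$.

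Let $\mathcal G$ be the event that, for every $i$ and every query $\theta$ of the $i$-deleted run,

$$|\langle u_i,\theta_i\rangle|\le|\theta_i|/(60m).\tag{18}$$

These queries are independent of $u_i$. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\le2mTK\,e^{-q/(7200m^2)}\le T/m.$$

Work on $\mathcal G$ and fix a round of the true run. Call a block *fresh* if no earlier round exposed it. Every query of this round satisfies (18) for every fresh block. There are two possibilities for such a query.

- Suppose $\Gamma|\theta|_*\ge20\omega$. Then $y_0\ge\Gamma|\theta|_*-\frac{19}2\omega$, while $y_i\le\Gamma|\theta|_*/60$ for fresh $i$. Thus $y_0\ge y_i+s$, and no fresh block is exposed.
- Suppose $\Gamma|\theta|_*<20\omega$. Then $|y_i+\beta_i|\le s$ for every fresh $i$. If $j<i$ are both fresh, $y_j\ge y_i+s$. Only the fresh block with the smallest index can be exposed.

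So each round exposes at most one new block on $\mathcal G$. The expected total is at most $T+m\,\mathbb P(\mathcal G^c)\le2T$.

**Case 2.** Take $q=1$. Choose independent uniform signs $u_i$, and independent offsets $\beta_i$ uniform on $[0,\omega]$.

When block $i$ is first exposed, either $y_i$ strictly exceeds every other score, or

$$\max_{j\ne i}y_j-s<y_i\le\max_{j\ne i}y_j.\tag{19}$$

The first alternative occurs for at most one block per query. In the second, the query belongs to the $i$-deleted run. For each query of that run, both the query and the other scores are independent of $\beta_i$. Hence (19) has probability at most $s/\omega=1/(3m)$.

Summing over blocks and queries, the expected number of exposed blocks is at most $T+T/3\le2T$. ∎
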